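# Bipolar orientations and the exact high-temperature expansion of extensive-rank matrix denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-temperature expansions for denoising a matrix of extensive rank have been computed to low order. We ask what their coefficients count, and where they converge. For every rotationally-invariant signal in Gaussian noise, we prove that the optimal denoiser, the minimum mean squared error (MMSE) and the free entropy are generating functions of plane bipolar orientations, with faces weighted by the free cumulants of the signal. For a Wishart signal the coefficients of the MMSE are the refined Baxter numbers, and its third derivative is a single Gauss hypergeometric function at every rank and noise level. This gives the exact radii of convergence of the high-noise and overcomplete series, the expansion around the low-rank limit, and the crossover to the BBP transition. We also show that the MMSE is always twice differentiable and that, under a mild condition, each gap in the spectrum of the signal produces a fourth-order phase transition with an explicit amplitude. For Wishart matrices this transition is exactly the critical point of random bipolar orientations.

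## 1 Introduction

### 1.1 Motivation

Maillard, Krzakala, Mézard and Zdeborová [MKMZ22] studied extensive-rank matrix factorization with the Plefka-Georges-Yedidia (PGY) high-temperature expansion. They showed that its third order, neglected in earlier work, survives in the thermodynamic limit. They tested this term on the denoising of a Wishart matrix of aspect ratio $\alpha$, where it gives the first correction to the optimal denoiser at small $\alpha$.

That test leaves several things unexplained. The correction helps at small $\alpha$, but it can hurt at $\alpha=5$. The numerical MMSE shows no phase transition, although it tends at large $\alpha$ to a curve that has one. The expansion at large $\alpha$ is left as an open problem.

To settle these points one needs all orders, and we obtain them through a combinatorial question. The moments of a Wishart matrix count non-crossing partitions. *What do the coefficients of its denoising error count?* The first ones are
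$$
\mathrm{MMSE}=1-\frac1\Delta+\frac{1-\alpha}{\Delta^2}-\frac{1-4\alpha+\alpha^2}{\Delta^3}+\frac{1-10\alpha+10\alpha^2-\alpha^3}{\Delta^4}-\cdots,
$$
where $\Delta$ is the noise variance. The unsigned coefficients add up to $1,2,6,22,\dots$, the numbers of Baxter permutations. We prove that this holds to all orders, as a special case of a formula valid for every spectrum.

### 1.2 Setting of the problem

**Model (Rotationally-invariant denoising).** Let $\mathbf S$ be a symmetric $m\times m$ matrix whose law is invariant under orthogonal conjugation. Its spectrum converges to a compactly supported law $\mu$, which we shift to have mean zero. One observes
$$
\mathbf Y=\mathbf S+\sqrt{\Delta/m}\,\mathbf Z,
$$
where $\mathbf Z$ is a Gaussian Wigner matrix with off-diagonal variance one.

We write $\kappa_2,\kappa_3,\dots$ for the free cumulants of $\mu$. The *Wishart case* is $\mathbf S=\mathbf X\mathbf X^\intercal/\sqrt{nm}-\alpha^{-1/2}\,\mathrm{Id}$, with $\mathbf X\in\mathbb R^{m\times n}$ standard Gaussian and $m/n\to\alpha>0$. There $\kappa_k=\alpha^{(k-2)/2}$.

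The limiting spectral density $\rho$ of $\mathbf Y$ is the free convolution of $\mu$ with a semicircle of variance $\Delta$. Define
$$
g(y)=2\,\mathrm{P.V.}\!\int\frac{\rho(x)\,\mathrm dx}{y-x},\qquad J(\Delta)=\int g^2\rho=\frac{4\pi^2}{3}\int\rho^3,\qquad \chi(\Delta)=\iint\rho(x)\rho(y)\ln|x-y|\,\mathrm dx\,\mathrm dy .
$$
These are Voiculescu's conjugate variable, free Fisher information and, up to a constant, free entropy [Voi93].

The optimal estimator replaces each eigenvalue $y$ of $\mathbf Y$ by $y-\Delta g(y)$ [BABP16]. Its error $m^{-1}\mathbb E\|\mathbf S-\hat{\mathbf S}\|_F^2$ tends to [MKMZ22, PBM24]
$$
\mathrm{MMSE}(\Delta)=\Delta-\Delta^2J(\Delta),\qquad J=2\,\partial_\Delta\chi. \tag{1}
$$
The free entropy of the inference problem depends on $\Delta$ only through $\chi$. All our statements concern these limiting quantities.

### 1.3 A related problem: counting bipolar orientations

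A *plane bipolar orientation* $O$ is a connected graph drawn in the plane, with multiple edges allowed, whose edges are oriented without directed cycles. It has a unique source and a unique sink, called the poles, both on the outer face. The outer boundary consists of a left and a right directed path between the poles. We write $e(O)$ for the number of edges and $\ell(O)$ for the length of the right boundary.

We use two published facts.

**Baxter's formula [Bax01] –** The number of orientations with $i$ non-pole vertices and $j$ inner faces, hence $i+j+1$ edges, is
$$
\Theta_{ij}=\frac{2\,(i+j)!\,(i+j+1)!\,(i+j+2)!}{i!\,(i+1)!\,(i+2)!\;j!\,(j+1)!\,(j+2)!}.
$$
It also counts Baxter permutations with $i$ ascents and $j$ descents [BBF10]. We set
$$
\mathcal B(x,y)=\sum_{i,j\ge0}\Theta_{ij}\,x^iy^j .
$$
Since $\Theta_{ij}$ equals $\binom{i+j}{i}^3$ up to polynomial factors, this series converges absolutely if $|x|^{1/3}+|y|^{1/3}<1$, and does not if that sum exceeds $1$.

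**The Kenyon-Miller-Sheffield-Wilson bijection [KMSW19] –** Orientations with $e$ edges and boundaries of lengths $q+1$ (left) and $p+1$ (right) are in bijection with walks of $e-1$ steps from $(0,q)$ to $(p,0)$ that stay in $\mathbb Z_{\ge0}^2$. The allowed steps are $(1,-1)$, and $(-i,j)$ with $i,j\ge0$. The steps $(-i,j)$ correspond to the inner faces, and such a face has degree $i+j+2$.

### 1.4 Related works

**Extensive-rank denoising –** The optimal estimator is due to [BABP16]. Eq. (1) was derived from spherical integrals in [MKMZ22] and made rigorous in [PBM24]. The function $\mathrm{MMSE}(\Delta)$ is an input to later theories, for instance of wide quadratic networks [MTMKZ24] and of non-Gaussian noise [HCMZY26]. It is usually evaluated by integrating a spectral density numerically. Low-order expansions appear in [MKMZ22, BM22, PBM24] and, for the free central limit theorem, in [CG13]. Optimal polynomial estimators are studied in [Sem24].

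**Phase transitions –** The closest work is [PBM24]. Its authors proved that the MMSE is continuous. For the spectrum $\pm1$, they found numerical evidence of a singularity of the form $\tau^3\ln|\tau|$, with $\tau$ the distance to the point where the two bulks merge. Result 2 proves this, for a general spectrum and with the exact constant. It relies on Biane's description of $\rho$ [Bia97].

**Enumeration –** Bousquet-Mélou, Fusy and Raschel [BFR20] counted bipolar orientations by face degrees. The identity for quadrant walks in Appendix A.2 is theirs, and we give a short analytic proof suited to our setting. The coefficient identity behind Lemma 1 is a known expansion of the Baxter polynomials [Dil15], and van Hoeij gave a hypergeometric form of $\mathcal B(x,x)$ [OEIS]. To our knowledge, the link between these objects and free entropy or denoising is new.

### 1.5 Organization of the paper and main results

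- Section 2 expresses $g$, $J$ and $\chi$ as sums over bipolar orientations, for every $\mu$ (Result 1).
- Section 3 locates the singularities of the MMSE and determines their form (Result 2).
- Section 4 solves the Wishart case in closed form (Result 3). It then gives the exact radii of convergence (Result 4) and the crossover to the low-rank limit (Result 5).

Each Result is a theorem, proved in the appendices.

## 2 The high-temperature expansion to all orders

### 2.1 The expansion

Let
$$
K(u)=\frac1u+\Delta u+\sum_{k\ge2}\kappa_ku^{k-1}.
$$
This is the inverse, near infinity, of $G(z)=\int\rho(y)\,\mathrm dy/(z-y)$. The free Appell polynomials of $\rho$ [Ans04] are defined by
$$
\frac1{K(u)-y}=\sum_{\ell\ge0}A_\ell(y)\,u^{\ell+1}. \tag{2}
$$
With $D=\Delta+\kappa_2$, the first ones are $A_1=y$, $A_2=y^2-D$ and $A_3=y^3-2Dy-\kappa_3$.

Give each orientation the weight
$$
w(O)=\Delta^{-e(O)}\prod_{\text{inner faces }f}\big(-\kappa_{\deg f}\big).
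$$
Let $\mathcal O$ be the set of orientations whose left boundary is a single edge. Let $\mathcal O_1\subset\mathcal O$ consist of those with $\ell(O)=1$. Both sets contain the one-edge orientation.

**Result 1 (All orders, for every spectrum).** *For every compactly supported $\mu$ and all large enough $\Delta$,*
$$
g(y)=\sum_{O\in\mathcal O}w(O)\,A_{\ell(O)}(y)\quad\text{on }\operatorname{supp}\rho,\qquad\qquad J=\sum_{O\in\mathcal O_1}w(O),
$$
$$
\chi=\frac12\ln\Delta-\frac14-\frac\Delta2\sum_{O\in\mathcal O_1,\ e(O)\ge2}\frac{w(O)}{e(O)-1}.
$$
*The sums converge absolutely. The formulas for $g$ and $J$ also hold if inner faces of degree two are forbidden and $\Delta$ is replaced by $D$ in $w$.*

**Sketch of the computation –** The two boundary values $u,v$ of $G$ on the spectrum satisfy $K(u)=K(v)$. Dividing by $u-v$ gives
$$
\Delta=\frac1{uv}-\sum_{i,j\ge0}\kappa_{i+j+2}\,u^iv^j .
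$$
The right-hand side is the generating function of the steps of Section 1.3. The spectral curve of the denoising problem is therefore the kernel curve of the walks. Appendix A gives the proof.

### 2.2 The first orders

In the Wishart case, listing the smallest orientations without faces of degree two gives
$$
g(y)=\frac yD+\sqrt\alpha\,\frac{D-y^2}{D^3}+\alpha\Big[\frac y{D^4}+\frac{2-D}{D^5}\,(y^3-2Dy)\Big]+O(\alpha^{3/2}),\qquad D=1+\Delta .
$$
The single edge gives scalar denoising, which is the PGY order 2 of [MKMZ22]. The triangle gives their order-3 correction. The next term comes from two triangles glued along two edges, the quadrangle, and its two triangulations.

**A replica interpretation –** The following remark is heuristic and is not used below. The $r$-th moment of the partition function couples $1+r$ copies of $\mathbf S$ through $\mathbf Y$. This is the matrix model of the $(1+r)$-state Potts model on planar maps [Kaz88]. The replica limit then differentiates a chromatic polynomial at one colour, and that derivative counts bipolar orientations up to sign [GZ83].

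## 3 Phase transitions in extensive-rank denoising

For real $x$, let $T(x)=\int\mu(\mathrm d\lambda)/(x-\lambda)^2$. For the finer statements we assume:

**(H)** $T=+\infty$ on the support of $\mu$.

This holds for every finitely supported law and every Marchenko-Pastur law. A *gap* is a bounded component of the complement of the support. Under (H), $T$ is strictly convex on the $j$-th gap and has a unique minimizer $x_j$ there. We set
$$
\Delta_j=\frac1{T(x_j)},\qquad B_j=\int\frac{\mu(\mathrm d\lambda)}{(x_j-\lambda)^4}.
$$
The corresponding gap of $\rho$ closes at $\Delta=\Delta_j$.

**Result 2 (Singularities of the MMSE).**

1. *For every compactly supported $\mu$, the MMSE is twice continuously differentiable on $(0,\infty)$.*
2. *Under (H), it is real-analytic except at the points $\Delta_j$.*
3. *Under (H), let $\Delta_0$ be one of these points and $\tau=\Delta-\Delta_0$. There are functions $a,b$, analytic near $0$, such that on both sides of $\Delta_0$*
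$$
\mathrm{MMSE}(\Delta)=a(\tau)+b(\tau)\,\tau^3\ln|\tau|,\qquad b(0)=\sum_{j:\,\Delta_j=\Delta_0}\frac1{3\sqrt3\,\pi\,\Delta_j^6B_j^2}>0 .
$$

Thus the free entropy never has a transition of order three or less, and its fourth derivative diverges logarithmically whenever a gap closes. Such a weak singularity is invisible in a plot of the MMSE. For the spectrum $\pm1$ we get $\Delta_0=1$ and $b(0)=1/(3\sqrt3\pi)\approx0.0613$.

## 4 Exact solution of Wishart denoising

### 4.1 The MMSE in closed form

Let $F(w)={}_2F_1(\tfrac43,\tfrac53;3;w)$, and define
$$
h(x)=\begin{cases}6\,x^{-4}\,F(-27/x^3),&x>0,\\[2pt]-12\,x^{-4}\operatorname{Re}F(-27/x^3),&x<0.\end{cases}
$$
On the cut $w>1$ the real part is the same on both sides. The function $h$ extends analytically through $0$, and its only real singularity is a logarithm at $x=-3$.

**Result 3 (Wishart MMSE).** *For $\alpha\le1$ the MMSE is analytic in $\Delta>0$. For $\alpha>1$ its only singularity is at*
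$$
\Delta_c=(\alpha^{1/3}-1)^3 .
$$
*For all $\alpha,\Delta>0$,*
$$
\mathrm{MMSE}(\Delta)=1-\frac12\int_\Delta^\infty\frac{(t-\Delta)^2}{(\alpha t)^{4/3}}\;h\Big(\frac{t+1-\alpha}{(\alpha t)^{1/3}}\Big)\,\mathrm dt. \tag{3}
$$
*When one of the numbers $\Delta^{1/3}$, $1$, $\alpha^{1/3}$ exceeds the sum of the other two, the MMSE is a convergent Baxter series:*
$$
\mathrm{MMSE}=\begin{cases}
1-\dfrac1\Delta\,\mathcal B\Big(\dfrac\alpha\Delta,-\dfrac1\Delta\Big),&\Delta^{1/3}>1+\alpha^{1/3},\qquad\text{(4a)}\\[10pt]
\Delta-\Delta^2\,\mathcal B(\alpha,-\Delta),&1>\alpha^{1/3}+\Delta^{1/3},\qquad\text{(4b)}\\[6pt]
1-\Big(1-\dfrac\Delta\alpha\Big)^2-\dfrac\Delta{\alpha^2}-\dfrac{2\Delta^2}{\alpha^3}\,\mathcal B\Big(\dfrac\Delta\alpha,\dfrac1\alpha\Big),&\alpha^{1/3}>1+\Delta^{1/3}.\qquad\text{(4c)}
\end{cases}
$$

Eq. (4c) covers the whole phase $\Delta<\Delta_c$. Its series has positive terms: it is the partition function of random bipolar orientations with weight $\Delta/\alpha$ per non-pole vertex and $1/\alpha$ per inner face. The denoising transition is exactly the critical line of this ensemble.

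### 4.2 Where the expansions converge

The overcomplete series, which [MKMZ22] relate to the PGY expansion, begins with
$$
\mathrm{MMSE}=\frac\Delta{1+\Delta}-\frac{\Delta^2}{(1+\Delta)^4}\,\alpha-\frac{\Delta^2(1-3\Delta+\Delta^2)}{(1+\Delta)^7}\,\alpha^2-\cdots .
$$

**Result 4 (Radii of convergence).**

1. *At fixed $\Delta>0$, the series in $\alpha$ converges to the MMSE for $\alpha<\alpha_*$ and diverges for $\alpha>\alpha_*$, where*
$$
\alpha_*=\big(1-\Delta^{1/3}+\Delta^{2/3}\big)^{3/2}.
$$
2. *At fixed $\alpha>0$, the series in $1/\Delta$ converges to the MMSE for $\Delta>\Delta_*$ and diverges for $\Delta<\Delta_*$, where*
$$
\Delta_*=\big(1+\alpha^{1/3}+\alpha^{2/3}\big)^{3/2}.
$$

In particular, the overcomplete series converges at every noise level when $\alpha<3\sqrt3/8\approx0.65$, and this constant is sharp. At $\alpha=5$ it diverges for $\Delta$ below about $7.7$, which is consistent with the poor low-noise behaviour of the third order seen in [MKMZ22]. Both radii are set by singularities off the positive axis, so both series fail strictly before the phase transition.

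### 4.3 Large-$\alpha$ behavior and the BBP transition

As $\alpha\to\infty$ with $\Delta/\alpha\ne1$ fixed, either (4a) or (4c) eventually applies. These formulas are the large-$\alpha$ expansion asked for in [MKMZ22], to all orders. The leading term is the rank-one error $1-(1-\Delta/\alpha)_+^2$, with its BBP transition at $\Delta=\alpha$ [BBP05]. In (4a), the small-$\alpha$ expansion sorts orientations by vertices and the large-$\alpha$ expansion sorts them by faces, so planar duality exchanges the two.

The remaining window has width $\alpha^{2/3}$.

**Result 5 (Crossover).** *For every real $z$,*
$$
\lim_{\alpha\to\infty}\alpha^{2/3}\Big[1-\mathrm{MMSE}\big(\alpha+z\alpha^{2/3}\big)\Big]=\frac12\int_z^\infty(x-z)^2h(x)\,\mathrm dx .
$$

At extensive rank the BBP transition is therefore weakened but not removed. It persists at $z=-3$ as a fourth-order transition.

## Conclusion and openings

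The high-temperature expansion of rotationally-invariant denoising counts bipolar orientations. For Wishart matrices this yields a closed form for the MMSE, a phase transition, and the exact range of validity of perturbation theory.

Result 4 concerns the Taylor series of the MMSE. We have not studied the convergence of the TAP functional at fixed order parameters, nor factors with non-Gaussian priors. It would be interesting to find the maps that describe the non-symmetric model. One may also ask whether the Potts interpretation of Section 2.2 gives the moments of the partition function of all real orders.

## Appendix A. Derivation of Result 1

Fix $\beta>0$ with $\sum_k|\kappa_k|(2\beta)^k<\infty$, which is possible since $\mu$ has compact support. Throughout, $\Delta$ is large. For $|u|,|v|\le\beta$ set
$$
r(u,v)=\sum_{i,j\ge0}\kappa_{i+j+2}u^iv^j,\qquad\Lambda(u,v)=\frac1{uv}-r(u,v),
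$$
so that
$$
K(u)-K(v)=(u-v)\big(\Delta-\Lambda(u,v)\big). \tag{5}
$$

### A.1 The denoiser as a contour integral

Let $u$ lie in the annulus $\frac13<\sqrt\Delta\,|u|<3$. By Rouché's theorem, the equation $uv(\Delta+r(u,v))=1$ has a unique root $v=V(u)$ in $|v|\le\beta$. This root is analytic in $u$.

The equation $|u|^2(\Delta+r(u,\bar u))=1$ defines a smooth Jordan curve $\mathcal C$ close to the circle $|u|=\Delta^{-1/2}$ and symmetric under conjugation. On $\mathcal C$ we have $V(u)=\bar u$, and $K$ is real by (5). So $I=K(\mathcal C)$ is a real interval.

Inside $\mathcal C$, the function $K$ has one simple pole. By the argument principle it takes each value outside $I$ exactly once there. Since $K$ is an open map, it is then injective inside $\mathcal C$. By (5) it is real there only on the real axis, where it is monotone on each side of $0$ and avoids $I$. Its inverse is $G$, since the two agree near infinity. Hence $\operatorname{supp}\rho=I$, each half of $\mathcal C$ is mapped bijectively onto $I$, and
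$$
\rho(K(u))=|\operatorname{Im}u|/\pi,\qquad g(K(u))=u+\bar u\qquad(u\in\mathcal C).
$$

The function $G+V(G)$ has the same continuous boundary value $g$ on both sides of $I$, so it extends analytically across $I$. Apply Cauchy's formula to it on the image under $K$ of the circle $|u|=\frac12\Delta^{-1/2}$. On this circle, (2) converges uniformly for $y\in I$. The terms $u^{\ell+2}K'(u)$ are holomorphic and integrate to zero, which leaves
$$
g(y)=\sum_{\ell\ge0}c_\ell A_\ell(y),\qquad c_\ell=-\frac1{2\pi i}\oint_{\mathcal C}u^{\ell+1}V(u)K'(u)\,\mathrm du. \tag{6}
$$
The minus sign appears because $K$ reverses the orientation of the contour.

Pairing $u$ with $\bar u$ in $c_1$ gives
$$
c_1=\int|G|^2\rho=\int\Big(\frac{g^2}4+\pi^2\rho^2\Big)\rho=J. \tag{7}
$$

### A.2 The contour integral counts walks

Give the step $(1,-1)$ weight $1$ and the step $(-i,j)$ weight $-\kappa_{i+j+2}$. Give a walk of $N$ steps an extra factor $\Delta^{-N-1}$, and mark its endpoint $(p,q)$ by $u^{-p}v^q$. The generating function of the steps is then $\Lambda$.

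For $u$ in the annulus and $|v|=\beta$, the moduli of the terms of $\Lambda$ sum to $O(\sqrt\Delta)$, which is less than $\Delta$. All sums over walks therefore converge absolutely.

**Half-plane walks –** Let $H(u,v)$ count walks from the origin that stay in $q\ge0$. It is a power series in $v$, convergent for $|v|\le\beta$. Removing the last step gives
$$
(\Delta-\Lambda)H(u,v)=1-\frac{H(u,0)}{uv}. \tag{8}
$$
Setting $v=V(u)$ yields $H(u,0)=uV(u)$. By (5),
$$
H(u,v)=-\frac{(v-u)(v-V(u))}{v\,(K(u)-K(v))}. \tag{9}
$$

**Quadrant walks –** Define
$$
Q(u,v)=-u^2K'(u)H(u,v)=\sum_{p\in\mathbb Z,\ q\ge0}Q_{pq}u^{-p}v^q .
$$
For $|v|=\beta$ we have
$$
\sum_qQ_{-1,q}v^q=-\frac1{2\pi i}\oint_{\mathcal C}H(u,v)\,\mathrm dK(u)=0 .
$$
Indeed, by (9) the function $H$ takes the same value at $u$ and $\bar u$ on $\mathcal C$, while $K$ traverses $I$ once in each direction. Thus $Q_{-1,q}=0$ for all $q$.

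Now multiply (8) by $-u^2K'(u)=1+O(u^2)$ and extract the coefficients with $p,q\ge0$:
$$
\Delta Q_{pq}=\mathbf 1_{p=q=0}+\mathbf 1_{p\ge1}\,Q_{p-1,q+1}-\sum_{i\ge0}\sum_{j=0}^q\kappa_{i+j+2}\,Q_{p+i,q-j}.
$$
This is the last-step recursion for walks confined to the quadrant. After division by $\Delta$, it is a contraction for the norm $\sum_{p,q\ge0}|Q_{pq}|\Delta^{p/2}\beta^q$, which is finite for our $Q$. Hence, for $p,q\ge0$, the coefficient $Q_{pq}$ is the total weight of quadrant walks from $(0,0)$ to $(p,q)$.

### A.3 Conclusion

Since $Q(u,0)=-u^3K'(u)V(u)$, eq. (6) says that $c_\ell=Q_{\ell-1,0}$. So $c_0=0$. For $\ell\ge1$, the bijection of Section 1.3 identifies $c_\ell$ with the total weight of the $O\in\mathcal O$ having $\ell(O)=\ell$.

Eqs. (6) and (7) now give the formulas for $g$ and $J$. The first converges absolutely because $|A_\ell(y)|\le C(2\sqrt\Delta)^\ell$ on $I$, by Cauchy's estimate.

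The formula for $\chi$ follows by integrating $J=2\partial_\Delta\chi$ from infinity. There $\chi-\frac12\ln\Delta$ tends to the semicircle value $-\frac14$.

Finally, $K$ is unchanged when $(\Delta,\kappa_2)$ is replaced by $(D,0)$. Running Appendix A.2 with these weights proves the last assertion. ∎

## Appendix B. Derivation of Result 2

Let $T(x,\eta)=\int\mu(\mathrm d\lambda)/((x-\lambda)^2+\eta)$, and let $G_\mu$ be the Cauchy transform of $\mu$. Put
$$
y(x)=\inf\{y\ge0:T(x,y^2)\le1/\Delta\},\qquad\psi(x)=x+\Delta\int\frac{(x-\lambda)\,\mu(\mathrm d\lambda)}{(x-\lambda)^2+y(x)^2}.
$$
Biane [Bia97] proved that $\psi$ is an increasing homeomorphism of $\mathbb R$, with
$$
\rho(\psi(x))=\frac{y(x)}{\pi\Delta},\qquad G(\psi(x)+i0)=G_\mu(x+iy(x)).
$$
He also proved that $|G|\le\Delta^{-1/2}$, and that $\rho^3$ is Lipschitz with a constant depending only on $\Delta$. In particular,
$$
J=\frac4{3\pi\Delta^3}\int y(x)^3\,\psi'(x)\,\mathrm dx. \tag{10}
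$$

### B.1 Analyticity

Assume (H) and fix $\Delta_0>0$. By Fatou's lemma the set $\{T\le2/\Delta_0\}$ is closed. It misses the support, so it meets only finitely many gaps. By strict convexity, $E=\{T\ge1/\Delta_0\}$ is a finite union of compact intervals.

Since $\partial_\eta T<0$, the equation $T(x,\eta)=1/\Delta$ has an analytic solution $\eta(x,\Delta)$ near $E\times\{\Delta_0\}$. We have $y^2=\eta_+$, and $\psi$ extends analytically from $\{\eta>0\}$ on replacing $y^2$ by $\eta$. The zeros of $\eta(\cdot,\Delta_0)$ are simple, except at the points $x_j$ with $\Delta_j=\Delta_0$.

Cut the integral (10) into finitely many pieces, each containing at most one zero. A piece without a zero is analytic in $\Delta$. So is a piece with a simple zero, as one sees after an affine change of variable that fixes the moving endpoint. This proves part 2.

### B.2 A closing gap

Suppose $\Delta_j=\Delta_0$, and put $\xi=x-x_j$ and $B=B_j$. We count $\xi$ as order one and $\tau,\eta$ as order two. Taylor expansion gives
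$$
T(x,\eta)=\Delta_0^{-1}+3B\xi^2-B\eta+\cdots.
$$
The analytic Morse lemma with a parameter then provides a coordinate $\zeta=\sqrt3\,\xi+\cdots$ such that
$$
\eta=\zeta^2+s,\qquad s=\frac\tau{\Delta_0^2B}+O(\tau^2).
$$
Up to a term independent of $x$,
$$
\psi=\Delta_0B\,(-s\xi-\xi^3+3\xi\eta)+\cdots=\Delta_0B\,(2s\xi+8\xi^3)+\cdots.
$$
The corresponding piece of the integral in (10) is thus $\int(\zeta^2+s)_+^{3/2}W(\zeta,s)\,\mathrm d\zeta$, where $W$ is analytic and
$$
W=\frac{\Delta_0B}{\sqrt3}(2s+8\zeta^2)+\text{terms of order at least three}.
$$

Let $c(s)$ be the coefficient of $1/\zeta$ in the Laurent expansion of $W\zeta^3(1+s/\zeta^2)^{3/2}$. It is analytic in $s$, and
$$
c(s)=\frac{\Delta_0B}{\sqrt3}\Big(2\cdot\frac38-\frac8{16}\Big)s^3+O(s^4)=\frac{\Delta_0B}{4\sqrt3}\,s^3+O(s^4).
$$

By this choice, $(\zeta^2+s)^{3/2}W-c(s)(\zeta^2+s)^{-1/2}$ integrates to zero between the two branch points. It therefore has a primitive vanishing at both, of the form $U(\zeta,s)\sqrt{\zeta^2+s}$ with $U$ analytic in $\zeta$. For small complex $s\neq0$, the function $U$ is single-valued, analytic and bounded in $s$, so it is also analytic at $s=0$. This primitive contributes only analytic boundary terms.

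For either sign of $s$, the integral of $(\zeta^2+s)^{-1/2}$ over the part of the piece where $\zeta^2+s>0$ equals $-\ln|s|$ plus the same analytic function. The singular part of $J$ is therefore
$$
-\frac{4\,c(s)}{3\pi\Delta^3}\,\ln|\tau| .
$$
Multiplying by $-\Delta^2$ and summing over the closing gaps proves part 3.

### B.3 Arbitrary spectra

First let $\mu$ have finite support. Then $J$ is $C^2$ by parts 2 and 3. Away from the $\Delta_j$, the density has square-root edges and $v=g/2$ is smooth up to these edges. The complex Burgers equation reads
$$
\partial_\Delta\rho=-(\rho v)',\qquad\partial_\Delta v=-vv'+\pi^2\rho\rho'.
$$
Integrating by parts, with no boundary terms, gives
$$
J'=-\frac{8\pi^2}3\int\rho^3v',\qquad J''=8\pi^2\int\rho^3\,(v'^2+\pi^2\rho'^2)=8\pi^2\int\rho^3|G'|^2 .
$$

Put $\omega=x+iy(x)$, $B(\omega)=\int|\omega-\lambda|^{-4}\mu(\mathrm d\lambda)$ and $P=1+\Delta G_\mu'(\omega)$. Differentiating $\psi=\omega+\Delta G_\mu(\omega)$ gives $\psi'=|P|^2/\operatorname{Re}P$ and $G'=G_\mu'/P$. Also $\operatorname{Re}P=2\Delta y^2B$. Hence
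$$
J''=\frac4{\pi\Delta^4}\int_{\{y>0\}}y(x)\,\frac{|G_\mu'(\omega)|^2}{B(\omega)}\,\mathrm dx. \tag{11}
$$

By Cauchy-Schwarz, the integrand is at most $y\le\sqrt\Delta$. It vanishes at distance more than $\sqrt\Delta$ from the support. For each $x$ it is continuous in $\Delta$ and weakly continuous in $\mu$. So the right-hand side of (11) is continuous in $(\Delta,\mu)$ among laws supported in a fixed interval.

Now approximate a general $\mu$ by finitely supported laws. The functions $J$ converge by Biane's Lipschitz bound. Their second derivatives converge, locally boundedly, to a continuous limit. This proves part 1. ∎

## Appendix C. Technicalities of the Wishart case

### C.1 A hypergeometric identity

**Lemma 1.** *Near $x=y=0$, with $N=i+j$,*
$$
\partial_x^3\big[x^2\mathcal B(x,y)\big]=\sum_{i,j}(N+1)(N+2)(N+3)\,\Theta_{ij}x^iy^j=\frac6{(1-x-y)^4}\,F\Big(\frac{27xy}{(1-x-y)^3}\Big).
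$$

*Proof.* The first equality follows from
$$
(i+1)(i+2)(i+3)\,\Theta_{i+1,j}=(N+1)(N+2)(N+3)\,\Theta_{ij}.
$$
The last expression in the lemma equals
$$
\sum_k\frac{2\,(3k+3)!}{k!\,(k+1)!\,(k+2)!}\,\frac{(xy)^k}{(1-x-y)^{3k+4}}.
$$
Its coefficient of $x^iy^j$ is
$$
\sum_k\frac{2\,(N+k+3)!}{k!\,(k+1)!\,(k+2)!\,(i-k)!\,(j-k)!}=\frac{(N+3)!}{i!\,j!}\;{}_3F_2(-i,-j,N+4;\,2,3;\,1).
$$
By the Pfaff-Saalschütz theorem, this ${}_3F_2$ equals
$$
\frac{2\,(N+1)!\,(N+2)!}{(i+1)!\,(i+2)!\,(j+1)!\,(j+2)!},
$$
which gives the claim. ∎

### C.2 Derivation of Result 3

**High noise –** The set $\mathcal O_1$ contains the single edge, of weight $1/\Delta$, and the double edge, of weight $-1/\Delta^2$. Every other element arises uniquely from an arbitrary orientation by adding an edge between the poles on each side.

If that orientation has $i$ non-pole vertices and $j$ inner faces, the new one has $i+j+3$ edges and $j+2$ inner faces. Its inner faces satisfy $\sum_f(\deg f-2)=2i$. Its weight is therefore $(-1)^j\alpha^i\Delta^{-i-j-3}$.

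Result 1, Baxter's formula and eq. (1) now give (4a) for large $\Delta$. Differentiate three times and use Lemma 1. With $\sigma=\Delta+1-\alpha$ and $x=\sigma/(\alpha\Delta)^{1/3}$, we obtain for large $\Delta$
$$
\mathrm{MMSE}'''(\Delta)=6\,\sigma^{-4}F\big(-27\alpha\Delta/\sigma^3\big), \tag{12}
$$
that is,
$$
\mathrm{MMSE}'''(\Delta)=(\alpha\Delta)^{-4/3}h(x). \tag{13}
$$

**Continuation through $x=0$ –** For $|w|>1$, the connection formula at infinity reads
$$
F(w)=(-w)^{-4/3}f_1(1/w)+(-w)^{-5/3}f_2(1/w), \tag{14}
$$
where $f_1,f_2$ are analytic in the unit disc and have real coefficients. Using $\cos\frac{4\pi}3=-\frac12$ and $\cos\frac{5\pi}3=\frac12$, both lines of the definition of $h$ become, for $0<|x|<3$,
$$
h(x)=6\big[3^{-4}f_1(-x^3/27)+3^{-5}x\,f_2(-x^3/27)\big].
$$
So $h$ is analytic on $\mathbb R\setminus\{-3\}$.

Since $\frac43+\frac53=3$, near $w=1$ we have $F=F_0+F_1\ln(1-w)$ with $F_0,F_1$ analytic and $F_1(1)\neq0$. Near $x=-3$, the function $h$ is therefore an analytic function plus a non-vanishing analytic multiple of $\ln|x+3|$.

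**The transition –** Apply the factorization of $a^3+b^3+c^3-3abc$ to $(\Delta^{1/3},1,-\alpha^{1/3})$. It shows that $x+3$ has the sign of $\Delta^{1/3}+1-\alpha^{1/3}$.

If $\alpha\le1$, then $\mu$ has no gap and $x>-3$. By Result 2, eq. (13) extends to all $\Delta>0$.

If $\alpha>1$, then $\mu$ has one gap. Each side of (13) then has exactly one singular point, where it is unbounded. Continuing from large $\Delta$ shows that the two points coincide, so the transition is at $\Delta_c$.

Near $\Delta_c$, the difference of the two sides has the form $a(\tau)+b(\tau)\ln|\tau|$ with $a,b$ analytic. It vanishes for $\tau>0$, which forces $a=b=0$. Thus (13) holds below $\Delta_c$ too.

Integrating three times from infinity gives (3). Eq. (4a) extends to its stated range by analyticity.

**Low noise –** By Lemma 1 and (13), the two sides of (4b) have the same third derivative for small $\Delta$, and so do the two sides of (4c). By analyticity, it remains to match their expansions at $\Delta=0$ up to $o(\Delta^2)$.

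Let $\alpha<1$. Then $G_\mu$ is bounded and continuous up to the real axis, and $G(z)=G_\mu(z-\Delta G(z))$. So $\rho$ converges boundedly to the Marchenko-Pastur density, for which $\frac{4\pi^2}3\int\rho^3=1/(1-\alpha)$. Since $\mathcal B(\alpha,0)=1/(1-\alpha)$, this proves (4b).

Let $\alpha>1$ and $p=1-1/\alpha$. After a shift, $\mu=p\delta_0+\alpha^{-1}\mu'$. Here $\mu'$ is the law of $\sqrt\alpha\,\lambda$, where $\lambda$ is Marchenko-Pastur with mean $1$ and variance $1/\alpha$. By the preceding argument, the bulk contributes $1/(\alpha^3p)+o(1)$ to $J$.

For the atom, put $T_1=\alpha^{-1}\int t^{-2}\mu'(\mathrm dt)=\alpha^{-2}p^{-3}$. Near $0$, the equations of Appendix B give
$$
x^2+y^2=p\Delta\big(1+\Delta T_1+O(\Delta^{3/2})\big),\qquad\psi'=2(1-\Delta T_1)+O(\Delta^{3/2}).
$$
On a half-circle of radius $R$ one has $\int y^3\,\mathrm dx=3\pi R^4/8$. By (10), the atom therefore contributes $p^2/\Delta+p^2T_1+o(1)$. Altogether,
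$$
\mathrm{MMSE}=(1-p^2)\Delta-\Big(\frac1{\alpha^2}+\frac2{\alpha^3p}\Big)\Delta^2+o(\Delta^2).
$$
Since $\mathcal B(0,1/\alpha)=1/p$, this matches (4c). ∎

### C.3 Derivation of Result 4

By (3) and (12), the MMSE is jointly analytic on the connected region $\alpha\ge0$, $\Delta>0$, $\alpha^{1/3}<1+\Delta^{1/3}$. This region contains the claimed ranges of convergence, so it suffices to compute the two radii.

Lemma 1 and (4a) give
$$
\partial_\alpha^3\big[\alpha^2(1-\mathrm{MMSE})\big]=\Delta^2\,\partial_\Delta^3\,\mathrm{MMSE},
$$
and this identity extends to the whole region. Both radii are therefore those of the function $\sigma^{-4}F(w)$, where $w=-27\alpha\Delta/\sigma^3$.

Every branch of $F$ is analytic away from $0,1,\infty$, and at infinity it is a combination of the two terms of (14). Hence $\sigma=0$ is a removable singularity on every branch. The function thus continues along any path that avoids $\alpha\Delta=0$ and $w=1$. The solutions of $w=1$ are
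$$
\alpha=(\Delta^{1/3}+\theta)^3\ \text{ at fixed }\Delta,\qquad\Delta=(\alpha^{1/3}-\theta)^3\ \text{ at fixed }\alpha,\qquad\theta^3=1 .
$$
The smallest modulus in the first list is $\alpha_*$, and the largest in the second is $\Delta_*$. Our branch is analytic at $\alpha=0$ and at $\Delta=\infty$. It is therefore analytic for $|\alpha|<\alpha_*$ in the first case, and for $|\Delta|>\Delta_*$ in the second.

To show that these domains are maximal, we find in each a path from the expansion point along which $w=t$ increases from $0$ to $1$. Along such a path $F$ stays on its principal branch, so the function diverges at the endpoint. The path must solve
$$
t(\Delta+1-\alpha)^3+27\alpha\Delta=0. \tag{15}
$$

**Fixed $\Delta$ –** Eq. (15) has exactly one positive root $\alpha=a(t)$. It decreases to $(1+\Delta^{1/3})^3$ as $t\uparrow1$. The other two roots are negative or complex conjugate, and their product is $(1+\Delta)^3/a(t)$, which is less than $\alpha_*^2$ for $t<1$. Choose the one of smaller modulus, with non-negative imaginary part. It is continuous in $t$, starts from $0$, and stays in $|\alpha|<\alpha_*$ for $t<1$.

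**Fixed $\alpha$ –** The left-hand side of (15) is increasing in real $\Delta$, so it has one real root and a conjugate pair. For $\alpha\ne1$, the real root lies between $0$ and $\alpha-1$, and its modulus increases from $0$ with $t$. The product of the three roots is $(\alpha-1)^3$. The modulus of the pair therefore decreases from $\infty$ to $\Delta_*$, and either member gives the path. For $\alpha=1$, take $\Delta=i\sqrt{27/t}$. ∎

### C.4 Derivation of Result 5

In (3), take $\Delta=\alpha+z\alpha^{2/3}$. The range $t\ge2\alpha$ contributes $O(1/\alpha)$, because $h(x)=O(x^{-4})$ as $x\to+\infty$.

On the remaining range, change variables to $x=(t+1-\alpha)/(\alpha t)^{1/3}$. The factors $t/\alpha$ and $\alpha^{-2/3}\,\mathrm dt/\mathrm dx$ are bounded above and below, and they tend to $1$ at fixed $x$. The lower limit tends to $z$, and $\alpha^{-2/3}(t-\Delta)\to x-z$. Since $(1+x^2)|h(x)|$ is integrable on $[z-1,\infty)$, dominated convergence gives the result. ∎
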